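# MONOTONICITY OF THE RISK OF GIBBS CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stronger dependence between cluster labels always makes Gibbs classification more reliable. For two clusters with symmetric features it does: on any finite graph, the probability that the optimal Bayes decision rule returns a wrong vector of labels is a nonincreasing function of every nonnegative weight of the prior distribution. The same is true of the conditional entropy of the labels given the features, in the sense of Shannon or of Arimoto of any positive order. The proof rests on a new correlation inequality for partially observed Ising ferromagnets.

Among the exponential and Gaussian models with features in $\{0,\dots,L\}$ and at least two labels, the risk is monotone for all sample sizes and parameters if and only if the set of labels is $\{a,L-a\}$. In particular, monotonicity fails for every set of three or more labels.

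*2020 Mathematics Subject Classification.* Primary 62H30, 60E15; Secondary 60G60, 82B20, 94A17.

## 1. Introduction

Gibbs prior distributions express the belief that related observations tend to lie in the same cluster [2]. Much work on the resulting classifiers concerns their computation. Greig, Porteous, and Seheult [3] reduced the case of two clusters to a minimal cut. Zalesky [1] did so for exponential and Gaussian models with any finite set of labels and any nonnegative weights on a complete graph; see also Ishikawa [4]. The optimal Bayes decision rule considered in [1] minimizes the probability of returning a wrong vector of labels.

This paper studies the minimal probability itself. Suppose that one weight of the prior distribution is increased, and the rule is adjusted accordingly. Can the probability of error grow? The labels become more predictable, but the rule also becomes more willing to overrule a correct observation.

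For two clusters with symmetric features, known arguments answer the question in two special cases. If the features carry no information, monotonicity follows from the inequalities of Griffiths, Kelly, and Sherman [5, 6]. If the graph of positive weights is a forest, weakening an edge amounts to multiplying the labels on one side of it by an independent random sign. A data processing argument, familiar from broadcasting on trees [7], then applies. It is not available when the edge lies on a cycle.

Other related results address different questions. The Griffiths inequalities on the Nishimori line [8, 9] vary the quality of the observations and keep the prior distribution fixed. The benefit of dependent labels has been quantified for clustering in Gaussian hidden Markov chains [10] and for parameter estimation in Gaussian mixtures with Ising labels [11]. To our knowledge, monotonicity of the risk in the weights of a general graph has not been considered.

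We answer the question for all the models of [1]. The risk is monotone for two labels placed symmetrically in the range of the features. In every other case there is a counterexample with at most four observations. The positive part is a consequence of a general fact: in a finite Ising ferromagnet with nonnegative fields, the conditional entropy of any set of spins given all the remaining spins is nonincreasing in every coupling and every field. This holds for Arimoto entropies of all positive orders. The classical inequalities give the case where nothing is conditioned on.

The scheme of our induction is taken from Ding, Song, and Sun [12]. They induct on the number of vertices and the number of positive fields, and write a positive field as a mixture of a zero field and an infinite one. Their inequality is a different one, and the mixture identity is false for the measures that arise here. The main step below shows that it survives as a pair of inequalities, both in the required direction.

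## 2. Description of the models

We follow the notation of [1]. The observations are indexed by $V=\{1,\dots,n\}$. Their features $\mathbf f=(f_1,\dots,f_n)$ take values in $Z_L=\{0,\dots,L\}$, and their labels $\mathbf x=(x_1,\dots,x_n)$ take values in

$$\mathcal M=\{m(0),\dots,m(k)\}\subset Z_L,\qquad m(0)<\dots<m(k),\quad k\ge1.$$

The prior distribution of the labels is

$$p(\mathbf m)=c\cdot\exp\Big\{-\sum_{i\ne j}\beta_{i,j}|m_i-m_j|^r\Big\},\qquad \beta_{i,j}\ge0. \tag{1}$$

Given the labels, the features are independent, and $f_i$ has the distribution $p_i(\cdot\mid x_i)$, where

$$p_i(l\mid a)=c_i(a)\exp\{-\lambda_i|l-a|^s\},\qquad l\in Z_L,\ a\in\mathcal M,\ \lambda_i\ge0. \tag{2}$$

Each of $r$ and $s$ equals 1 (the exponential case) or 2 (the Gaussian case). The optimal Bayes decision rule $\widehat{\mathbf m}$ maximizes the posterior probability. Its risk is

$$R=\mathsf P(\widehat{\mathbf m}\ne\mathbf x)=1-\sum_{\mathbf f}\max_{\mathbf m}\ p(\mathbf m)\prod_{i\in V}p_i(f_i\mid m_i). \tag{3}$$

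**Theorem 1.** *Fix $L$, $\mathcal M$, and $r,s\in\{1,2\}$. The following statements are equivalent:*

(i) *for all $n$ and all $\lambda_1,\dots,\lambda_n\ge0$, the risk $R$ is nonincreasing in each weight $\beta_{i,j}\ge0$;*

(ii) *$k=1$ and $m(0)+m(1)=L$.*

*Remark 1.* The normalizing constants $c_i(a)$ may depend on the label. They are kept in (3), whereas the energy functions minimized in [1] omit them. Under condition (ii) they do not depend on the label, so the two rules coincide.

The sufficiency of (ii) does not depend on the particular form (2). For $k=1$, call the features *symmetric* if they are conditionally independent, $f_i$ has a distribution $p_i(\cdot\mid x_i)$ on a finite set, and this set has an involution $l\mapsto\bar l$ such that

$$p_i(l\mid m(0))=p_i(\bar l\mid m(1)).$$

Under condition (ii), the features (2) are symmetric with $\bar l=L-l$.

For random variables $X,Y$ with finitely many values and for $0<\alpha<\infty$, $\alpha\ne1$, put

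$$S_\alpha(X\mid Y)=\sum_y\Big(\sum_x\mathsf P(X=x,Y=y)^\alpha\Big)^{1/\alpha},\qquad H_\alpha(X\mid Y)=\frac{\alpha}{1-\alpha}\ln S_\alpha(X\mid Y).$$

This is the conditional entropy of Arimoto [13]; see also [14]. Its limit $H_1$ as $\alpha\to1$ is the conditional entropy of Shannon. Its limit $H_\infty$ as $\alpha\to\infty$ satisfies

$$H_\infty(\mathbf x\mid\mathbf f)=-\ln(1-R).$$

**Theorem 2.** *Let $k=1$, let the prior distribution be (1), and let the features be symmetric. Then $H_\alpha(\mathbf x\mid\mathbf f)$ is nonincreasing in each $\beta_{i,j}\ge0$ for every $0<\alpha\le\infty$. In particular, so is the risk $R$.*

*Remark 2.* The risk need not decrease strictly. If $L=1$ and $\lambda_i>\sum_{j\ne i}(\beta_{i,j}+\beta_{j,i})$ for all $i$, then $\widehat{\mathbf m}=\mathbf f$. In this region $R$ does not depend on the weights.

## 3. Dependence of the risk on the weights

**Partially observed ferromagnets.** A *system* consists of a finite set $W$, a partition of $W$ into a set $A$ of observed vertices and a set $B$ of hidden vertices, and a weight

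$$w(\sigma)=\exp\Big\{\sum_{\{u,v\}}J_{u,v}\sigma_u\sigma_v+\sum_u h_u\sigma_u\Big\},\qquad \sigma\in\{-1,1\}^W,$$

with couplings $J_{u,v}\ge0$ and fields $h_u\ge0$. Either of $A$ and $B$ may be empty. We write $\sigma=(\xi,\eta)$, where $\xi=\sigma_B$ and $\eta=\sigma_A$.

Fix $0<\alpha<\infty$, $\alpha\ne1$. Let $\mu$ and $\rho$ be the probability measures proportional to $w$ and $w^\alpha$, respectively. Define a third probability measure $\nu$ by

$$F(\eta)=\Big(\sum_\xi w(\xi,\eta)^\alpha\Big)^{1/\alpha},\qquad N=\sum_\eta F(\eta),\qquad \nu(\xi,\eta)=\frac{F(\eta)}{N}\,\rho(\xi\mid\eta).$$

None of these measures changes if $w$ is multiplied by a constant. Square brackets denote expectations.

If $\sigma$ has the distribution $\mu$, then $S_\alpha(\xi\mid\eta)=N/\sum_\sigma w(\sigma)$. Differentiation gives

$$\frac{\partial\ln S_\alpha}{\partial h_u}=\nu[\sigma_u]-\mu[\sigma_u],\qquad \frac{\partial\ln S_\alpha}{\partial J_{u,v}}=\nu[\sigma_u\sigma_v]-\mu[\sigma_u\sigma_v]. \tag{4}$$

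Our aim is to determine the signs of these differences. We write $a\succeq b$ to mean $a\ge b$ when $\alpha>1$ and $a\le b$ when $\alpha<1$. We also put $\gamma=1-1/\alpha$; this number has the sign of $\alpha-1$.

A positive function $g$ on a cube $\{-1,1\}^W$ is *log-supermodular* if

$$g(\sigma\vee\tau)\,g(\sigma\wedge\tau)\ge g(\sigma)\,g(\tau)\qquad\text{for all }\sigma,\tau.$$

The functions $w$ and $w^\alpha$ have this property. We use three known facts about such a function and the probability measure proportional to it.

(a) Any two nondecreasing functions have a nonnegative covariance (the FKG inequality [15]).

(b) Summing $g$ over some of the coordinates gives a log-supermodular function of the others [16].

(c) The conditional expectation of a nondecreasing function, given some of the coordinates, is nondecreasing in these coordinates [16].

By (b), the function $F$ of any system is log-supermodular.

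The system *pinned at $v$* is obtained by deleting the vertex $v$ and replacing each remaining field $h_u$ by $h_u+J_{u,v}$. It does not depend on $h_v$, and its weight is proportional to the restriction of $w$ to $\{\sigma_v=1\}$. Denote its measures by $\mu^+$ and $\nu^+$, and extend them to $W$ by setting $\sigma_v=1$. Then

$$\mu^+=\mu(\cdot\mid\sigma_v=1)\quad\text{for all }v,\qquad \nu^+=\nu(\cdot\mid\sigma_v=1)\quad\text{for }v\in A. \tag{5}$$

For a hidden vertex, the second equality is replaced by an inequality.

**Proposition 3.** *For all $u,v\in W$,*

$$\nu[\sigma_u\mid\sigma_v=1]\succeq\nu^+[\sigma_u].$$

*Proof.* In view of (5), we may assume that $v\in B$. Put

$$P(\eta)=\Big(\sum_{\xi:\,\xi_v=1}w(\xi,\eta)^\alpha\Big)^{1/\alpha},\qquad Q(\eta)=\Big(\sum_{\xi:\,\xi_v=-1}w(\xi,\eta)^\alpha\Big)^{1/\alpha},$$

$$\pi(\eta)=\rho(\sigma_v=1\mid\eta)=\big(P(\eta)/F(\eta)\big)^\alpha,\qquad g_\pm(\eta)=\rho[\sigma_u\mid\eta,\ \sigma_v=\pm1].$$

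By (c), the functions $\pi$ and $g_+$ are nondecreasing, and $g_+\ge g_-$. Up to a constant factor, $P$ is the function $F$ of the pinned system. Hence $P$ is log-supermodular and

$$\nu^+[\sigma_u]=\sum_\eta Pg_+\Big/\sum_\eta P.$$

Let $\psi(\eta)$ be a function that is nondecreasing if $\alpha>1$ and nonincreasing if $\alpha<1$. Applying (a) to $P$, we obtain

$$\sum_\eta P\psi g_+\succeq\nu^+[\sigma_u]\sum_\eta P\psi. \tag{6}$$

Finally,

$$\nu[\sigma_u\mid\sigma_v=1]=\sum_\eta F\pi g_+\Big/\sum_\eta F\pi,\qquad F\pi=P\pi^\gamma.$$

It remains to take $\psi=\pi^\gamma$ in (6). □

Now let $h_v>0$ and put $z=e^{2h_v}$. The superscript $0$ refers to the system in which $h_v$ is replaced by zero. Since

$$e^{h_v}w=w^0+(z-1)\,w^0\,\mathbb 1_{(\sigma_v=1)},$$

we have the mixture identity used in [12]:

$$\mu=(1-t_0)\mu^0+t_0\mu^+,\qquad \frac{t_0}{1-t_0}=(z-1)\,\mu^0(\sigma_v=1). \tag{7}$$

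The measure $\nu$ depends on $w$ through a norm, and its analogue of (7) is as follows.

**Proposition 4.** *If $h_v>0$, then there is $t\in(0,1)$ such that*

$$\frac{t}{1-t}\succeq(z-1)\,\nu^0(\sigma_v=1) \tag{8}$$

*and, for all $u\in W$,*

$$\nu[\sigma_u]\succeq(1-t)\,\nu^0[\sigma_u]+t\,\nu^+[\sigma_u]. \tag{9}$$

*Proof.* If $v\in A$, then $e^{h_v}F=F^0+(z-1)F^0\mathbb 1_{(\eta_v=1)}$, and $\rho(\xi\mid\eta)$ does not depend on $h_v$. By (5), both relations hold with equality for a suitable $t$.

Let $v\in B$. For $1\le\zeta\le z$, consider the weight $w_\zeta$ that equals $\zeta w^0$ on $\{\sigma_v=1\}$ and $w^0$ on $\{\sigma_v=-1\}$. Thus $w_1=w^0$ and $w_z=e^{h_v}w$. Define $P$, $Q$, and $g_\pm$ as in the preceding proof, using the weight $w^0$. The functions $g_\pm$ are the same for all the weights $w_\zeta$. The functions $F$ and $\pi$ corresponding to $w_\zeta$ are

$$F_\zeta=(\zeta^\alpha P^\alpha+Q^\alpha)^{1/\alpha},\qquad \pi_\zeta=\frac{\zeta^\alpha P^\alpha}{\zeta^\alpha P^\alpha+Q^\alpha}.$$

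The function $\pi_\zeta(\eta)$ is nondecreasing in $\zeta$ and, by (c), in $\eta$. Moreover, $\partial F_\zeta/\partial\zeta=P\pi_\zeta^\gamma$. Therefore

$$D:=F_z-F_1=P\psi,\qquad \psi=\int_1^z\pi_\zeta^\gamma\,d\zeta>0,$$

and (6) applies to this function $\psi$.

Put $N_\zeta=\sum_\eta F_\zeta$ and $t=\sum_\eta D/N_z$, so that $1-t=N_1/N_z$. Since $\pi_\zeta^\gamma\succeq\pi_1^\gamma$,

$$D\succeq(z-1)P\pi_1^\gamma=(z-1)F_1\pi_1.$$

Summing over $\eta$ and dividing by $N_1$, we get (8).

Next, $\nu[\sigma_u]$ and $\nu^0[\sigma_u]$ are obtained by summing

$$F_\zeta\big(\pi_\zeta g_++(1-\pi_\zeta)g_-\big)=F_\zeta\, g_+-Q^\alpha F_\zeta^{1-\alpha}(g_+-g_-)$$

over $\eta$ and dividing by $N_\zeta$, for $\zeta=z$ and $\zeta=1$, respectively. Consequently,

$$N_z\,\nu[\sigma_u]-N_1\,\nu^0[\sigma_u]=\sum_\eta Dg_++\sum_\eta Q^\alpha\big(F_1^{1-\alpha}-F_z^{1-\alpha}\big)(g_+-g_-).$$

The second sum is $\succeq0$, because $F_1<F_z$ and $g_+\ge g_-$. By (6), the first sum is $\succeq\nu^+[\sigma_u]\sum_\eta D$. Division by $N_z$ gives (9). □

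**Theorem 5.** *In every system and for all $u,v\in W$,*

$$\nu[\sigma_u]\ge\mu[\sigma_u],\qquad \nu[\sigma_u\sigma_v]\ge\mu[\sigma_u\sigma_v]$$

*if $\alpha>1$. Both inequalities are reversed if $0<\alpha<1$.*

*Proof.* We prove $\nu[\sigma_u]\succeq\mu[\sigma_u]$ for all $u$ by induction on $|W|$ and, for fixed $|W|$, on the number of positive fields. If there are no positive fields, both measures are invariant under $\sigma\mapsto-\sigma$, and both expectations vanish.

Otherwise choose $v$ with $h_v>0$. The system with $h_v$ replaced by zero has fewer positive fields. The system pinned at $v$ has fewer vertices, and its fields are nonnegative. Thus

$$\nu^0[\sigma_u]\succeq\mu^0[\sigma_u],\qquad \nu^+[\sigma_u]\succeq\mu^+[\sigma_u],\qquad u\in W. \tag{10}$$

For $u=v$, the second relation holds because both sides equal 1.

The first relation with $u=v$ gives $\nu^0(\sigma_v=1)\succeq\mu^0(\sigma_v=1)$. Comparing (7) and (8), we conclude that $t\succeq t_0$. Also, $\mu^+[\sigma_u]\ge\mu^0[\sigma_u]$ by (a), since $\mu^+=\mu^0(\cdot\mid\sigma_v=1)$. Now (9), (10), and (7) yield

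$$\begin{aligned}\nu[\sigma_u]&\succeq(1-t)\,\mu^0[\sigma_u]+t\,\mu^+[\sigma_u]\\&=\mu[\sigma_u]+(t-t_0)\big(\mu^+[\sigma_u]-\mu^0[\sigma_u]\big)\succeq\mu[\sigma_u].\end{aligned}$$

This completes the induction.

For the second inequality, assume first that all fields vanish. Pin the system at $v$. By sign symmetry, Proposition 3, and the first inequality for the pinned system,

$$\nu[\sigma_u\sigma_v]=\nu[\sigma_u\mid\sigma_v=1]\succeq\nu^+[\sigma_u]\succeq\mu^+[\sigma_u]=\mu[\sigma_u\sigma_v].$$

In the general case, add an observed vertex $*$ with couplings $J_{u,*}=h_u$, and set all fields to zero. Pinning at $*$ returns the original system. By (5) and sign symmetry, the two systems have the same $\mu[\sigma_u\sigma_v]$ and the same $\nu[\sigma_u\sigma_v]$. □

**Corollary 6.** *Let $\sigma$ be a finite Ising ferromagnet with nonnegative fields on a set $W$, and let $B\subset W$. For every $0<\alpha\le\infty$, the entropy $H_\alpha(\sigma_B\mid\sigma_{W\setminus B})$ is nonincreasing in each coupling and each field.*

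Indeed, by (4) and Theorem 5, $S_\alpha$ is nondecreasing for $\alpha>1$ and nonincreasing for $\alpha<1$. In both cases $H_\alpha$ is nonincreasing. The orders $1$ and $\infty$ follow by passing to the limit.

*Remark 3.* If $A$ is empty, then $\nu=\rho$, and Theorem 5 is the classical monotonicity of correlations in the temperature [5, 6]. In general, $\nu$ does not itself satisfy the second Griffiths inequality. For example, join one hidden vertex to four observed ones by couplings $J>0$, with no other couplings or fields. As $\alpha\to\infty$, the function $F$ tends to $\exp\{J|\eta_1+\dots+\eta_4|\}$. Under the limiting measure, the covariance of $\eta_1\eta_2$ and $\eta_3\eta_4$ has the sign of $(1+q^2)\,2q^2-(2q)^2$ with $q=e^{-2J}$, and this is negative.

**Two clusters with symmetric features.** For $k=1$, identify the labels $m(0)$ and $m(1)$ with the spins $-1$ and $1$, and put $\delta=m(1)-m(0)$. Then (1) is an Ising ferromagnet without fields, with couplings

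$$J_{i,j}=\tfrac12\,\delta^r(\beta_{i,j}+\beta_{j,i}). \tag{11}$$

*Proof of Theorem 2.* It suffices to consider finite $\alpha\ne1$. By continuity we may assume that all $p_i(l\mid\pm1)$ are positive. Splitting a value $l=\bar l$ into two values, each of half the probability, does not change $S_\alpha(\mathbf x\mid\mathbf f)$. So we may also assume that the involutions have no fixed points.

From each pair $\{l,\bar l\}$ choose a representative $o$ with $p_i(o\mid1)\ge p_i(\bar o\mid1)$. Encode $f_i$ as $(o_i,\eta_i)$, where $o_i$ is the representative of its pair, $\eta_i=1$ if $f_i=o_i$, and $\eta_i=-1$ otherwise. By symmetry,

$$p_i(f_i\mid x_i)=q_i(o_i)\,\frac{\exp\{\kappa_i(o_i)\,x_i\eta_i\}}{2\cosh\kappa_i(o_i)},$$

where

$$q_i(o)=p_i(o\mid1)+p_i(\bar o\mid1),\qquad \kappa_i(o)=\frac12\ln\frac{p_i(o\mid1)}{p_i(\bar o\mid1)}\ge0.$$

Hence $\mathbf o=(o_1,\dots,o_n)$ is independent of $\mathbf x$, and its distribution $q(\mathbf o)=\prod_iq_i(o_i)$ does not depend on the weights.

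Given $\mathbf o$, the pair $(\mathbf x,\eta)$ has the distribution $\mu$ of a system with $n$ hidden and $n$ observed vertices. Its hidden vertices are coupled by (11), and the $i$th observed vertex is coupled to the $i$th hidden one by $\kappa_i(o_i)$. If $S_\alpha^{\mathbf o}$ denotes the quantity $S_\alpha(\xi\mid\eta)$ for this system, then

$$S_\alpha(\mathbf x\mid\mathbf f)=\sum_{\mathbf o}q(\mathbf o)\,S_\alpha^{\mathbf o}.$$

By (4) and Theorem 5, every term is nondecreasing in $\beta_{i,j}$ for $\alpha>1$ and nonincreasing for $\alpha<1$. The assertion follows. □

This proves that (ii) implies (i) in Theorem 1.

**The remaining models.** The next two propositions prove the converse. In both proofs we use the continuity of (3) in the probabilities $p_i(l\mid a)$, together with the fact that $p_i(l\mid a)\to\mathbb 1_{(l=a)}$ as $\lambda_i\to\infty$.

**Proposition 7.** *If $k\ge2$, then there is a model (1), (2) with $n=3$ whose risk strictly increases when one weight is increased.*

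*Proof.* Let $\beta_{1,2}=b\ge0$ and $\beta_{2,3}=d>0$, and let the other weights vanish. Take $\lambda_1=\lambda_2=\lambda$ and $\lambda_3=0$. Put

$$T_b(a)=\sum_{a'\in\mathcal M}e^{-b|a-a'|^r},\qquad a\in\mathcal M.$$

As $\lambda\to\infty$, the probability $1-R$ tends to

$$G(b)=\sum_{m_1,m_2}\max_{m_3}p(\mathbf m)=\frac{\sum_aT_b(a)}{\sum_aT_b(a)T_d(a)}.$$

The function $T_d$ is not constant, because

$$T_d(m(1))-T_d(m(0))=\sum_{l=2}^k\Big(e^{-d(m(l)-m(1))^r}-e^{-d(m(l)-m(0))^r}\Big)>0.$$

The Cauchy–Schwarz inequality is therefore strict and gives

$$G(d)=\frac{\sum_aT_d(a)}{\sum_aT_d(a)^2}<\frac{k+1}{\sum_aT_d(a)}=G(0).$$

For all sufficiently large $\lambda$, the risk at $b=d$ exceeds the risk at $b=0$. □

In this example all the ratios $c_i(a)/c_i(a')$ tend to 1. A rule that omits these constants thus attains the maximum in (3) up to a factor tending to 1. So the example also applies to the energy minimizers of [1].

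**Proposition 8.** *If $k=1$ and $m(0)+m(1)\ne L$, then there is a model (1), (2) with $n=4$ whose risk strictly increases when one weight is increased.*

*Proof.* Let $p_-$ and $p_+$ be the distributions (2) for the labels $m(0)$ and $m(1)$, with a common parameter $\lambda>0$. Denote their normalizing constants by $c_-$ and $c_+$. The function $\Lambda(l)=\ln(p_+(l)/p_-(l))$ is nondecreasing, whence $\Lambda(0)\le0\le\Lambda(L)$.

We first choose $\lambda$ so that

$$\Lambda(0)+\Lambda(L)\ne0. \tag{12}$$

If $s=1$, this sum equals $2\ln(c_+/c_-)$. With $q=e^{-\lambda}$, we have

$$\sum_{l=0}^Lq^{|l-a|}=\frac{1+q-q^{a+1}-q^{L-a+1}}{1-q}.$$

The right-hand side is strictly concave in $a$ and symmetric about $L/2$. Since $m(0)+m(1)\ne L$, it follows that $c_+\ne c_-$, and (12) holds for every $\lambda>0$. If $s=2$, the sum equals

$$2\lambda\delta\,\big(L-m(0)-m(1)\big)+2\ln(c_+/c_-).$$

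This is nonzero for large $\lambda$, since $c_\pm\to1$.

Fix such a $\lambda$ and put

$$\Phi(\theta)=\sum_{l=0}^L\max\{e^{\theta}p_+(l),\,e^{-\theta}p_-(l)\},\qquad \Delta(\theta)=\Phi(\theta)-\Phi(-\theta).$$

We have $\Phi(\theta)\ge e^\theta$, with equality if and only if $2\theta\ge-\Lambda(0)$. Similarly, $\Phi(-\theta)\ge e^\theta$, with equality if and only if $2\theta\ge\Lambda(L)$. The two thresholds differ by (12). Hence $\Delta(\theta_1)\ne0$ for some $\theta_1>0$, while $\Delta(\theta)=0$ for all large $\theta$.

The function $\Phi$ is continuous, and it is smooth outside a finite set. So there is $\theta_2>\theta_1$ such that $\Phi$ is differentiable at $\pm\theta_2$ and

$$\Delta(\theta_1)\,\Delta'(\theta_2)<0.$$

Choose the weights so that the couplings (11) are $J_{1,2}=\theta_1$, $J_{2,3}=b$, $J_{3,4}=\theta_2$, and zero otherwise. Let $\lambda_1=\lambda_3=\lambda$. As $\lambda_2,\lambda_4\to\infty$, the probability $1-R$ tends to

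$$G(b)=\frac{\sum_{\sigma_2,\sigma_4=\pm1}\Phi(\theta_1\sigma_2)\,\Phi(b\sigma_2+\theta_2\sigma_4)}{16\cosh\theta_1\cosh b\,\cosh\theta_2}.$$

Since $\Delta'(\theta_2)=\Phi'(\theta_2)+\Phi'(-\theta_2)$, we get

$$G'(0)=\frac{\Delta(\theta_1)\,\Delta'(\theta_2)}{16\cosh\theta_1\cosh\theta_2}<0.$$

Thus $G(b)<G(0)$ for some $b>0$. The same inequality holds for $1-R$ when $\lambda_2$ and $\lambda_4$ are sufficiently large. □

Theorem 1 is proved.

## 4. Applications

Although the optimal rule for two clusters is found by one minimal cut, its risk (3) is a sum over all vectors of features. Theorem 2 bounds this sum by the risks of smaller models. In each comparison below, a model is evaluated under its own prior distribution and with its own optimal rule.

**Corollary 9.** *Under the assumptions of Theorem 2, the following statements hold.*

(i) *Let $V_1,\dots,V_d$ be a partition of $V$. Let $R_l$ be the risk of the model on $V_l$ that keeps only the weights inside $V_l$. Let $R^*$ be the risk when the prior distribution is conditioned on the labels being constant on every $V_l$. Then*

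$$R^*\le R\le1-\prod_{l=1}^d(1-R_l).$$

(ii) *Consider a sequence of such models with weights $t\beta^{(n)}_{i,j}$, $t\ge0$, and with conditional distributions of features that do not depend on $t$. If the risk tends to zero as $n\to\infty$ for some $t$, then it does so for every larger $t$.*

(iii) *If $\widehat{\mathbf m}$ breaks ties uniformly at random, then for all $i,j\in V$,*

$$\mathsf P(x_i=x_j\mid\widehat{\mathbf m}=\mathbf x)\ge\mathsf P(x_i=x_j).$$

*Proof.* For the lower bound in (i), let the weights inside the blocks tend to infinity and apply Theorem 2. For the upper bound, set the weights between the blocks to zero; the probability of correct classification then factorizes. Statement (ii) is immediate from Theorem 2.

For (iii), condition on $\mathbf o$ as in the proof of Theorem 2, and assume first that all $p_i(l\mid\pm1)$ are positive. Theorem 5 gives $\nu(x_i=x_j)\ge\mathsf P(x_i=x_j)$ for $\alpha>1$ and each $\mathbf o$. Multiplying by $q(\mathbf o)S_\alpha^{\mathbf o}$ and summing, we obtain

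$$\sum_{\mathbf f}\Big(\sum_{\mathbf m}\mathsf P(\mathbf m,\mathbf f)^\alpha\Big)^{1/\alpha-1}\sum_{\mathbf m:\,m_i=m_j}\mathsf P(\mathbf m,\mathbf f)^\alpha\ \ge\ \mathsf P(x_i=x_j)\,S_\alpha(\mathbf x\mid\mathbf f).$$

Here $\mathsf P(\mathbf m,\mathbf f)$ is the joint distribution of labels and features. By continuity the inequality holds without the positivity assumption, if vectors $\mathbf f$ of probability zero are omitted. As $\alpha\to\infty$, the left-hand side tends to $\mathsf P(x_i=x_j,\ \widehat{\mathbf m}=\mathbf x)$, and $S_\alpha(\mathbf x\mid\mathbf f)$ tends to $\mathsf P(\widehat{\mathbf m}=\mathbf x)$. □

For three clusters, deleting a weight can lower the risk. Take $\mathcal M=\{0,1,2\}$, $r=1$, and $d=\ln2$ in Proposition 7, so that $T_d=(7/4,\,2,\,7/4)$. The limiting risk is $5/11\approx0.4545$ for $b=0$ and $37/81\approx0.4568$ for $b=\ln2$. The added weight draws the second label toward the middle value, and the third label is hardest to predict there.

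All these results concern the recovery of the whole vector of labels, which is the criterion of [1]. We do not know whether, for two clusters with symmetric features, the minimal expected number of misclassified observations is also monotone on every graph.
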